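# Critical Link Rates for Gaussian Relay Networks with Relays-Transmitter Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—A sender with an expected power constraint is heard by two relays in independent Gaussian noises. The relays cannot communicate with each other, and the receiver hears only their finite-rate digital links. We ask when feedback from the relays to the sender gives this network the capacity $C^*$ of a single two-antenna receiver. With noiseless feedback from both relays, link rates equal to $C^*$ suffice at every signal-to-noise ratio (SNR). If either feedback link is absent, no finite link rates suffice. When bandwidth is unlimited the answer is exact: the capacity is $C^*$ if and only if both feedback links are present and each relay, however weak, has link rate at least $C^*$. For limited bandwidth, our bounds on the required rates agree to first order at low SNR. We also treat more relays and a direct link.

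## I. INTRODUCTION

The study of feedback in relaying began with Cover and El Gamal [1]. Achievable rates for a single relay with feedback to the sender alone were given in [2] and [3]. In [4], Tebbi, Ahmadian Attari, Mirmohseni and Aref introduced a network of two relays that exchange no information but feed their observations back to the sender. They derived rates based on compress-and-forward and decode-and-forward. Further rates for networks with relay-transmitter feedback appear in [5], and the effect of feedback on the approximate capacity of Gaussian networks is studied in [6].

In [7], Cover asked how fast the digital link from a relay must be to be as good as a link of infinite rate. For the Gaussian channel, Wu, Barnes and Özgür [8] proved that no finite rate is enough. Later converses include [9] for one relay and [10] for two. These bounds concern codes without feedback, for which the observations are conditionally independent given the message.

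The network of [4] suggests a different question. Its sender knows everything that the two relays know. *Can the sender use this knowledge to make the separated relays act as one two-antenna receiver? If so, what link rates are needed, and are both feedback links necessary?* We have not found this question in the literature.

We study it for Gaussian channels with independent noises. When every observation is fed back noiselessly, the full-cooperation capacity $C^*$ is attained with links of rate $C^*$, in contrast with [8]. Without a bandwidth constraint, we prove that no link can be slower. With $K$ relays the total link rate must then be at least $KC^*$, although the cut-set bound asks only for $C^*$. With a bandwidth constraint we obtain upper and lower bounds, but not the exact threshold. In both models, a network with at least two finite-rate links cannot attain $C^*$ if even one observation is not fed back.

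The code uses the Schalkwijk–Kailath recursion [11], in the form given by Elia [12], and splits its decoder among the relays by the modulo-sum idea of Körner and Marton [13]. The closest forwarding scheme we know is that of Guo, Draper and Yu [14]. Without feedback, their modulo quantization achieves the smaller of the two link rates when the relay noises are perfectly correlated. Our converses apply to arbitrary nonlinear feedback codes.

Section II defines the network and Section III states the results. Section IV contains the proofs, and Section V concludes.

## II. PRELIMINARIES AND DEFINITIONS

Logarithms are natural, $x_+=\max\{x,0\}$, $[K]=\{1,\dots,K\}$, and $h_0=\frac12\log 2\pi e$. The subscripts $j,k,l$ denote branches of the network, and $i$ denotes time. Thus $Y_k$ is the whole sequence received on branch $k$, while $Y_i$ is the vector of all outputs at time $i$. The subscript $-k$ collects all branches other than $k$.

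*Definition 1:* The network has $K\ge2$ branches with outputs
$$Y_{k,i}=g_kX_i+Z_{k,i},\qquad k\in[K],$$
where $g_k>0$ and the $Z_{k,i}$ are independent standard normal variables. Branch $k$ has link rate $C_k\in(0,\infty]$. The branches in a set $\mathcal F\subseteq[K]$ are fed back to the sender. A code of duration $T$ with $n$ channel uses consists of:

- a message $W$, uniform on $\{0,\dots,M-1\}$ and independent of the noise;
- inputs $X_i=x_i(W,(Y_l^{i-1})_{l\in\mathcal F})$ with $\sum_{i=1}^n \mathbb E X_i^2\le T$;
- relay messages $J_k=f_k(Y_k)$ taking at most $e^{TC_k}$ values, with $J_k=Y_k$ if $C_k=\infty$;
- a decoder that estimates $W$ from $(J_1,\dots,J_K)$.

In the *band-limited* model $n=T$. In the *wideband* model $n$ is unrestricted. A rate $R$ is achievable if some sequence of codes has $T\to\infty$, $(\log M)/T\to R$ and vanishing error probability. The capacity $C$ is the supremum of the achievable rates.

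A branch with $C_k=\infty$ is a direct link. The two-relay network of the abstract has $K=2$ and finite $C_1,C_2$. The topology of [4], with digital relay links, has $K=3$, $C_3=\infty$ and $\mathcal F=\{1,2\}$. Cover's channel has $K=2$ and $C_2=\infty$.

Put $g=(g_1,\dots,g_K)$, $s_k=g_k^2$, $s=\sum_k s_k$ and $\theta_k=s_k/s$. When all links have infinite rate, the capacity is, for every $\mathcal F$,
$$C^*=\tfrac12\log(1+s)\quad\text{(band-limited)},\qquad C^*=\tfrac s2\quad\text{(wideband)}.$$
In particular, $C\le C^*$ always.

## III. MAIN RESULTS

We first give the achievable rate, then the exact wideband answer, and then two band-limited converses.

*Theorem 1:* In either model, if $\mathcal F=[K]$, then
$$C\ge\min\{C^*,C_1,\dots,C_K\}.\tag{1}$$
Hence $C=C^*$ whenever $\mathcal F=[K]$ and every $C_k\ge C^*$.

*Theorem 2:* Consider the wideband model. Let $R>0$ be achievable, put $\delta=C^*-R$, and let $C_k<\infty$. For every $\mathcal F$,
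$$\frac{\big(\sqrt{\theta_kR}-\sqrt\delta\big)_+^2}{C_k+\delta}+\frac{\big(\sqrt{(1-\theta_k)R}-\sqrt\delta\big)_+^2}{R}\le1.\tag{2}$$
If a branch $j\ne k$ is not fed back, then also
$$\sqrt{\theta_jR}\,\big(\sqrt{\theta_kR}-\sqrt\delta\big)_+\le\sqrt{\delta(C_k+\delta)}.\tag{3}$$
Consequently, provided that at least two link rates are finite or that $\mathcal F=[K]$,
$$C=C^*\quad\Longleftrightarrow\quad \mathcal F=[K]\ \text{ and }\ \min_k C_k\ge C^*.\tag{4}$$

*Remark 1:* The wideband cut-set bound equals $C^*$ as soon as $C_k\ge\theta_kC^*$ for all $k$. By (4), the true requirement on link $k$ is larger by the factor $1/\theta_k$. A relay that collects an arbitrarily small share of the received energy must still forward at the full message rate. This holds even if all other observations reach the receiver uncompressed.

*Theorem 3:* In the band-limited model, if $j\notin\mathcal F$, $k\ne j$ and $C_k<\infty$, then
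$$C\le C^*-\frac12\log\left(1+\frac{s_js_k\,e^{-2C_k}}{(1+s)(1+s+s_j)}\right).\tag{5}$$

*Remark 2:* In the topology of [4] the direct link is not fed back. By (3) and (5), finite relay links never attain $C^*$ there. By Theorem 1, links of rate $C^*$ attain it once feedback from the receiver is added. Likewise, Cover's critical rate stays infinite under relay-transmitter feedback alone, which extends the conclusion of [8]. For that channel the order $e^{-2C_k}$ in (5) is exact, since Gaussian compress-and-forward has a gap of this order.

*Remark 3:* Gaussian noise on one feedback link also prevents full cooperation. Suppose the sender sees $Y_j+\tau Z'$, where $\tau>0$ and $Z'$ is independent standard white noise. Replace branch $j$ by the two branches
$$\frac{Y_j+\tau Z'}{\sqrt{1+\tau^2}},\qquad \frac{\tau Y_j-Z'}{\sqrt{1+\tau^2}},$$
and give both to the receiver. They determine $Y_j$, their noises are independent, $s$ is unchanged, and the second is not fed back. Thus $C<C^*$ in either model if some $C_k$ with $k\ne j$ is finite.

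*Theorem 4:* In the band-limited model, put $C'=\frac12\log\frac{1+2s}{1+s}$. If $C=C^*$, then for every $k$
$$C_k\ge\frac{\theta_k}{\theta_k+C^*/C'-1}\;C^*.\tag{6}$$

*Remark 4:* Since $C^*/C'=1+O(s)$, the bound (6) meets Theorem 1 to first order as $s\to0$ with $\theta_k$ fixed. For two equal relays and $s=0.1$, each link needs a rate above $0.83\,C^*$. The cut-set bound already equals $C^*$ at $C_1=C_2=0.5\,C^*$.

The results also apply to the Gaussian parallel relay network of Schein and Gallager [15].

*Corollary 1:* In the band-limited model with $K=2$, replace the digital links by the channel $Y_0=X_1'+X_2'+Z_0$. Here $Z_0$ is independent standard white noise, each relay input $X'_k$ depends strictly causally on $Y_k$ and has average power at most $q$, and the receiver sees only $Y_0$. The output $Y_0$ is not fed back. With feedback from both relays and $q\ge s+\frac12$, the capacity is exactly $\frac12\log(1+s)$. With feedback from at most one relay, it is strictly smaller for every finite $q$.

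## IV. PROOFS

Theorem 1 rests on the fact that the Schalkwijk–Kailath estimate is a sum of $K$ real numbers, one computable on each branch. Theorems 2 and 4 use Föllmer's representation of relative entropy by a drift [16], with a projection argument in the spirit of Stam [17] and of Lehec's proof of the entropy power inequality [18]. Theorem 3 uses the entropy power inequality itself. In the band-limited model we add an auxiliary observation that makes the branches nearly conditionally independent, a device that goes back to Ozarow [19].

*Proof of Theorem 1:* Start with the band-limited model. Let $\alpha=\sqrt{1+s}$, let $R$ be below the right side of (1), and take $M=\lfloor e^{nR}\rfloor$.

***Encoding:*** The sender sets
$$X_1=W/M,\qquad X_{i+1}=\alpha\big(X_i-\alpha^{-2}\,g\cdot Y_i\big)=\frac{X_i-g\cdot Z_i}{\alpha}.$$
Then $\mathbb EX_{i+1}^2=(\mathbb EX_i^2+s)/(1+s)$, so $\mathbb EX_i^2\le1$ for all $i$. Unrolling the recursion gives
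$$\sum_{k=1}^K\Lambda_k=\frac WM-\alpha^{-n}X_{n+1},\qquad\text{where }\ \Lambda_k=g_k\sum_{i=1}^n\alpha^{-i-1}Y_{k,i}.\tag{7}$$

***Decoding:***

*At the relays:* Relay $k$ rounds $2KM\Lambda_k$ to the nearest integer and sends its residue $J_k$ modulo $2KM$. This meets the link constraint for large $n$. For a direct link the receiver computes the residue itself.

*At the receiver:* By (7), $\sum_kJ_k\equiv2KW+\xi\pmod{2KM}$, where
$$|\xi|\le K/2+2KM\alpha^{-n}|X_{n+1}|.$$
The receiver chooses the $w$ for which $2Kw$ is cyclically nearest to $\sum_kJ_k$. It is correct if $M\alpha^{-n}|X_{n+1}|<1/4$. By Markov's inequality, the error probability is at most $16M^2(1+s)^{-n}$, which tends to zero.

In the wideband model, take $n=mT$ and $M=\lfloor e^{TR}\rfloor$, and run the scheme at power $1/m$ per channel use. This replaces $s$ by $s/m$, so the error probability is at most $16M^2(1+s/m)^{-mT}$. Since $\frac m2\log(1+s/m)\to s/2$, a large fixed $m$ suffices. ∎

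***Preparation for the converses:*** Fix a sequence of codes achieving $R>0$ and a branch $k$ with $C_k<\infty$. Write $J=J_k$. We use only two properties of the forwarding. First, $J$ is generated from $Y_k$ alone, possibly with private randomness. Second,
$$I(J;Y_k)\le TC_k,\qquad H(W|J,Y_{-k})\le\eta,\tag{8}$$
where $\eta=o(T)$ by Fano's inequality. Put $\Delta=TC^*-I(W;Y)$. Since $H(W|Y)\le\eta$, we have $\Delta/T\to\delta=C^*-R$.

In the wideband model set $S_i=0$. In the band-limited model set
$$S_i=\frac{g\cdot Y_i}{1+s}+\frac{G_i}{\sqrt{1+s}},\tag{9}$$
with new independent standard normal variables $G_i$. In both models put $N_i=Y_i-gS_i$.

For a random vector $A$, let $D(A|V)$ be the relative entropy of its conditional law given $V$ from the standard normal law, averaged over $V$. For a continuous process we use the same notation with Wiener measure as the reference. In both cases,
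$$D(A|V,V')=D(A|V)+I(A;V'|V).\tag{10}$$

*Lemma 1:* In both models,
$$D(N|S)\le\Delta,\qquad I(Y_k;W,Y_{-k}|S,J)\le\Delta+\eta.\tag{11}$$
In the band-limited model we also have $h(Y_k|S,Y_{-k})\ge nh_0-\Delta$.

*Proof:* The chain rule gives $h(Y|W)=nKh_0$. In the wideband model, therefore,
$$D(N|S)=\tfrac12\big(\mathbb E|Y|^2-nK\big)+nKh_0-h(Y)=\frac s2\sum_i\mathbb EX_i^2-I(W;Y)\le\Delta.\tag{12}$$

In the band-limited model $h(S|Y)=n(h_0-C^*)$, and so
$$h(S,N)=h(S,Y)=n(K+1)h_0-\Delta.$$
The vector $(S_i,N_i)$ is a fixed linear function of the independent variables $X_i,Z_i,G_i$. Its second-moment matrix thus has the form $\Sigma_0+(\mathbb EX_i^2)\Sigma_1$ with $\Sigma_1\succeq0$. If $X_i$ were standard normal, (9) would be a sample from its posterior given $Y_i$, and $(S_i,N_i)$ would have the law of $(X_i,Z_i)$. Hence $\Sigma_0+\Sigma_1=I$.

By the power constraint, the time average of these matrices is at most $I$. It follows that
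$$h(S)\le nh_0,\qquad h(S,N_{-k})\le nKh_0,\qquad \mathbb E|N|^2\le nK.$$
Therefore $D(N|S)\le nKh_0-h(N|S)\le\Delta$, and $h(Y_k|S,Y_{-k})=h(N_k|S,N_{-k})\ge nh_0-\Delta$.

In either model, since $J$ is generated from $Y_k$,
$$I(Y_k;Y_{-k}|S,J)\le I(Y_k;Y_{-k}|S)=I(N_k;N_{-k}|S)\le D(N|S).$$
Adding $I(Y_k;W|S,J,Y_{-k})\le\eta$ proves the second part of (11). ∎

We next pass to continuous time. Let $B=(B_1,\dots,B_K)$ be the process on $[0,n]$ with $B(0)=0$ and $B(i)-B(i-1)=N_i$, filled in between integers by independent standard Brownian bridges. The bridges are independent of all other variables. Thus $D(B|S)=D(N|S)$, and (11) holds with $B$ in place of $N$ and $Y$.

For processes on $[0,n]$ write $\langle a,b\rangle=\mathbb E\int_0^na(t)\cdot b(t)\,dt$, with norm $\|\cdot\|$. A predictable process $v$ of finite norm is the *drift* of $A$ in a filtration if $A(t)-\int_0^tv$ is a Brownian motion in that filtration. The drift of $A$ *given* $V$ refers to the filtration $\sigma(V,A(r):r\le t)$, in which all of $V$ is known at time zero. We need two facts.

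**(a)** If $D(A|V)<\infty$, the drift $v$ of $A$ given $V$ exists, and $\|v\|^2=2D(A|V)$. This is Föllmer's theorem [16], [18, Theorem 2], applied conditionally on $V$.

**(b)** Let $v$ and $v'$ be drifts of the same process in a smaller and a larger filtration. Then $\langle\phi,v\rangle=\langle\phi,v'\rangle$ for every $\phi$ of finite norm that is predictable in the smaller one. Indeed, for bounded simple $\phi$ both sides equal $\mathbb E\int\phi\cdot dA$, and such processes are dense. Taking $\phi=v$ gives $\|v'-v\|^2=\|v'\|^2-\|v\|^2$.

*Lemma 2:* Let $\bar g=g/\sqrt s$. Suppose that $B$ has drift $\bar g\,u$, with $u$ scalar, in a filtration $\mathcal H_t\subseteq\sigma(S,W,B(r):r\le t)$. Put $L=\frac12\|u\|^2$. Then
$$\frac{\big(\sqrt{\theta_kL}-\sqrt{\Delta+\eta}\big)_+^2}{TC_k+\Delta}+\frac{\big(\sqrt{(1-\theta_k)L}-\sqrt\Delta\big)_+^2}{\log M}\le1.\tag{13}$$

*Proof:* We construct two orthogonal processes that are both correlated with $u$. The norm of the first is limited by the link rate, and the norm of the second by the message rate.

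*Branch $k$:* Let $a$ be the drift of $B_k$ given $(S,J)$, and let $a'$ be its drift given $(S,J,W,B_{-k})$. By (a), (b), (8), (10) and (11),
$$\|a\|^2=2D(B_k|S)+2I(B_k;J|S)\le2(TC_k+\Delta),\tag{14}$$
$$\|a'-a\|^2=2I(B_k;W,B_{-k}|S,J)\le2(\Delta+\eta).$$
The filtration of $a'$ contains $\mathcal H$, in which $B_k$ has drift $\sqrt{\theta_k}\,u$. So (b) gives $\langle u,a'\rangle=\sqrt{\theta_k}\,\|u\|^2$. By the Cauchy–Schwarz inequality,
$$\langle u,a\rangle\ge2\sqrt L\,\big(\sqrt{\theta_kL}-\sqrt{\Delta+\eta}\big).\tag{15}$$

*The other branches:* Let $v$ be the drift of $B_{-k}$ given $(S,J,B_k)$, and let $v'$ be its drift given $(S,J,B_k,W)$. Given $(S,B_k)$, the variable $J$ is independent of $B_{-k}$. Hence
$$\|v\|^2=2D(B_{-k}|S,B_k)\le2\Delta,$$
$$\|v'-v\|^2=2I(B_{-k};W|S,J,B_k)\le2\log M.$$
Put $f=g_{-k}/|g_{-k}|$ and $b=f\cdot(v'-v)$. The filtration of $v'$ contains $\mathcal H$, in which $f\cdot B_{-k}$ has drift $\sqrt{1-\theta_k}\,u$. As before,
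$$\|b\|^2\le2\log M,\qquad \langle u,b\rangle\ge2\sqrt L\,\big(\sqrt{(1-\theta_k)L}-\sqrt\Delta\big).\tag{16}$$

*Orthogonality:* The whole process $a$ is a function of $(S,J,B_k)$, so it is known at time zero in the filtration of $v$. By (b), $\langle a,f\cdot v\rangle=\langle a,f\cdot v'\rangle$, that is, $\langle a,b\rangle=0$. Bessel's inequality now gives
$$\frac{\langle u,a\rangle^2}{\|a\|^2}+\frac{\langle u,b\rangle^2}{\|b\|^2}\le2L,$$
where a term with zero denominator is omitted. For $L>0$, substituting (14)–(16) yields (13). For $L=0$ the claim is trivial. ∎

*Proof of Theorem 2:* Here $S=0$. Put $u(t)=\sqrt s\,X_i$ for $i-1<t\le i$. Then
$$B(t)=\bar g\int_0^tu+\beta(t),$$
where $\beta$, the interpolated noise, is a Brownian motion in the filtration $\sigma(W,B(r):r\le t)$. Lemma 2 applies with $L=\frac s2\sum_i\mathbb EX_i^2$. The left side of (12) is nonnegative, so
$$L\ge I(W;Y)\ge\log M-\eta.\tag{17}$$
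The left side of (13) is nondecreasing in $L$. Using (17) and letting $T\to\infty$ gives (2).

Now let $j\notin\mathcal F$ and $j\ne k$. The triple $(J,W,B_{-j})$ determines $u$. It is also independent of $\beta_j$, because $Z_j$ never reaches the sender. So the drift of $B_j$ given this triple is $\sqrt{\theta_j}\,u$.

Let $c$ be the drift of $B_j$ given $(J,B_{-j})$. Then $\|c\|^2=2D(B_j|B_{-j})\le2\Delta$. The process $a$ of Lemma 2 is a function of $(J,B_{-j})$, so (b) and (14) give
$$\sqrt{\theta_j}\,\langle u,a\rangle=\langle c,a\rangle\le2\sqrt{\Delta(TC_k+\Delta)}.$$
Combining this with (15) and (17) and letting $T\to\infty$ proves (3).

Finally, suppose $C=C^*$ and let $R\uparrow C^*$. For each finite $C_k$, (2) becomes
$$\theta_kC^*/C_k+(1-\theta_k)\le1,$$
which says $C_k\ge C^*$. If some $j\notin\mathcal F$, the assumption preceding (4) provides a finite $C_k$ with $k\ne j$. Then (3) becomes $\sqrt{\theta_j\theta_k}\,C^*\le0$, a contradiction. This proves the forward implication in (4), and Theorem 1 gives the reverse one. ∎

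*Proof of Theorem 3:* Let $V=(W,J,S,(Y_l)_{l\ne j,k})$. Since $j\notin\mathcal F$, the triple $(W,J,Y_{-j})$ determines all the inputs and is independent of $(Z_j,G)$. Given this triple, the pairs $(Y_{j,i},S_i)$ are Gaussian and independent over $i$. Conditioning further on $S$ and completing the square with (9), we obtain
$$Y_j=\mu+\sigma\Gamma,$$
where $\Gamma$ is a standard normal vector independent of $(V,Y_k)$, and
$$\sigma^2=\frac{1+s}{1+s+s_j},\qquad \mu_i=\sigma^2g_j\Big(X_i+S_i-\frac1{1+s}\sum_{l\ne j}g_lY_{l,i}\Big).$$

For fixed $V$, the coordinate $\mu_i$ equals $-\kappa Y_{k,i}$ plus a function of $Y_k^{i-1}$, where $\kappa=g_jg_k/(1+s+s_j)$. Whatever the feedback encoder is, the map $Y_k\mapsto\mu$ is therefore a triangular bijection. By Fubini's theorem it multiplies Lebesgue measure by $\kappa^n$. Thus
$$h(\mu|V)=h(Y_k|V)+n\log\kappa.\tag{18}$$

Put $\epsilon=(\Delta+\eta)/n$ and $\iota=I(Y_k;Y_j|V)/n$. By (11) and the chain rule, $\iota\le\epsilon$. By Lemma 1 and (8),
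$$h(Y_k|V,Y_j)=h(Y_k|S,Y_{-k})-I(Y_k;J,W|S,Y_{-k})\ge n(h_0-\epsilon-C_k).$$
Consequently,
$$h(Y_k|V)\ge n(h_0-\epsilon-C_k+\iota),\qquad h(Y_j|V)=n(h_0+\log\sigma+\iota).\tag{19}$$

The vectors $\mu$ and $\Gamma$ are independent given $V$. The conditional entropy power inequality [20, Ch. 2] gives
$$e^{2h(Y_j|V)/n}\ge e^{2h(\mu|V)/n}+2\pi e\,\sigma^2.$$
Substitute (18) and (19) and divide by $2\pi e\,\sigma^2e^{2\iota}$:
$$1\ge\frac{\kappa^2}{\sigma^2}e^{-2\epsilon-2C_k}+e^{-2\iota}\ge e^{-2\epsilon}\Big(1+\frac{\kappa^2}{\sigma^2}e^{-2C_k}\Big).$$
Here $\epsilon\to C^*-R$ and $\kappa^2/\sigma^2=s_js_k/\big((1+s)(1+s+s_j)\big)$, so (5) follows. ∎

*Proof of Theorem 4:* We may assume $C_k<\infty$. For $i-1\le t<i$, let $\mathcal H_t$ be generated by $W$, $S_1,\dots,S_i$ and $B$ up to time $t$.

Condition on $\mathcal H_{i-1}$, which determines $X_i$ and $S_i$. The component of $N_i$ orthogonal to $\bar g$ equals that of $Z_i$. It is standard normal and independent of $\bar g\cdot N_i$. By (9), the component $\bar g\cdot N_i$ is Gaussian with variance $(1+s)/(1+2s)=e^{-2C'}$.

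Applying (a) on each unit interval shows that $B$ has a drift $\bar g\,u$ in $\mathcal H$, with
$$L=\sum_iD(\bar g\cdot N_i\,|\,\mathcal H_{i-1})=nC'+\frac12\sum_i\big(\mathbb E(\bar g\cdot N_i)^2-1\big).$$
Let $P=\frac1n\sum_i\mathbb EX_i^2$. From (9),
$$\bar g\cdot N_i=\frac{\sqrt s\,X_i+\bar g\cdot Z_i}{1+s}-\sqrt{\frac s{1+s}}\;G_i,\qquad\text{so}\qquad \frac Ln=C'-\frac{s(1-P)}{2(1+s)^2}.$$
The Gaussian maximum-entropy bound gives $I(W;Y)\le\frac n2\log(1+sP)$. Hence
$$0\le s(1-P)\le e^{2C^*}-e^{2R}+o(1).$$
If $C=C^*$, let $n\to\infty$ and then $R\uparrow C^*$ in (13). We obtain
$$\frac{\theta_kC'}{C_k}+\frac{(1-\theta_k)C'}{C^*}\le1,$$
which rearranges to (6). ∎

*Proof of Corollary 1:* The capacity is at most $C^*$ because $W\to Y\to Y_0$ is a Markov chain.

For achievability we use compute-and-forward [21]. For every $R'<\frac12\log(\frac12+q)$, it provides length-$n$ codes of power at most $q$ with the following properties. The two messages lie in $\mathbb F_p^m$, where the prime $p$ tends to infinity and $(m/n)\log p\to R'$. For independent uniform messages, the receiver recovers their sum with vanishing error probability.

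Choose $R<R'<C^*$. The condition $q\ge s+\frac12$ makes this $R'$ admissible. Each relay writes its residue $J_k<4M$ from Theorem 1 with $m$ digits in base $\lfloor p/2\rfloor$, which is possible for large $n$. The digit sums are below $p$, so the sum in $\mathbb F_p^m$ determines the integer $J_1+J_2$.

Adding independent uniform masks, known to the receiver, makes the two digit vectors independent and uniform. Some fixed pair of masks performs at least as well as the average. The relays send these vectors in the following block, and the loss of one block is negligible over many blocks.

For the strict inequality, write $Z_0=Z_1'+Z_2'$ with independent parts of variance $\frac12$. Give the receiver both sequences $J_k=X_k'+Z_k'$. Each is generated from $Y_k$ with private randomness, and $I(J_k;Y_k)\le\frac n2\log(1+2q)$. Thus (8) holds, and the proof of Theorem 3 gives (5) with $C_k=\frac12\log(1+2q)$. ∎

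## V. CONCLUSION

In Gaussian networks with independent noises, noiseless feedback of every observation lets separated relays attain the full-cooperation capacity $C^*$ over links of rate $C^*$. With unlimited bandwidth, this rate is necessary on every link. If one observation is not fed back and another travels over a finite-rate link, $C^*$ is not attainable in either model. The exact band-limited threshold remains open. For each link it lies between the bound (6) and $C^*$.
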